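# Minimax Regret under Round-Wise Safety in Online Convex Optimization with Many Noisy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in which every played point must satisfy $m$ unknown convex constraints, observed only through noisy values and subgradients. Regret of order $\sqrt T$ is known when the constraints are linear or the feedback is exact. For noisy convex constraints in dimension $d$, we give algorithms with zero violation and regret $\tilde O(\min\{\sqrt{dT},T^{5/8}\})$, depending only polylogarithmically on $m$. We prove a matching lower bound in every dimension when $m\ge\min\{d,T^{1/4}\}$, and for a single constraint when $d\le T^{1/6}$.

## 1 Introduction

Many learning systems are tuned while they run, and one unsafe setting can be unacceptable. Safe online convex optimization (OCO) models this situation. A learner faces adversarial convex losses for $T$ rounds, and each point it plays must satisfy fixed constraints that it knows only through feedback.

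Two cases are well understood. For linear constraints with noisy feedback, the regret was improved from $\tilde O(dT^{2/3})$ [1] to $\tilde O(d\sqrt T)$ [2]. For convex constraints with exact values and subgradients, it is $O(\sqrt T)$ in every dimension [4].

Neither approach covers constraints that are both nonlinear and noisy. A measurement then says little about distant points, and it does not reveal the slack at the current one. Safe methods for this feedback treat one fixed smooth objective [5, 6]. Bounds for general constraint classes [7] involve the eluder dimension, which is exponential in $d$ for convex functions. This leaves the following question:

> *What is the optimal regret of OCO when noisy convex constraints must hold in every round?*

**Contributions.** We show that the answer is $\tilde\Theta(\min\{\sqrt{dT},T^{5/8}\})$ when polynomially many constraints are allowed.

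Section 2 introduces a **chain of anchors**, which trail the learner at geometrically spaced time scales. Probing between them certifies the current point and gives **dimension-free regret $\tilde O(T^{5/8})$** (Theorem 1). Section 3 runs the chain inside an ellipsoid supplied by exponential weights and obtains **regret $\tilde O(\sqrt{dT})$** (Theorem 2). Section 4 shows that **both rates are optimal**, even for oblivious linear losses (Theorem 3).

**Table 1.** Regret with zero violation. Dependence on the safety margin is omitted.

| Paper | Constraints | Constraint feedback | Regret |
|---|---|---|---|
| [2] | Linear | Noisy values | $\tilde O(d\sqrt T)$ |
| [3] | Smooth, strongly convex | Exact values at $d+1$ points | $O(d\sqrt T)$ |
| [4] | Convex | Exact first-order | $O(\sqrt T)$ |
| **Theorems 1, 2** | Convex | Noisy first-order | $\tilde O(\min\{\sqrt{dT},T^{5/8}\})$ |
| **Theorem 3** | Convex | Noisy first-order | $\tilde\Omega(\min\{\sqrt{dT},T^{5/8},m^{1/6}T^{7/12}\})$ |

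**Mathematical notations.** Norms are Euclidean, $\Pi$ is Euclidean projection, and $[x]_+=\max\{x,0\}$. The symbols $O$ and $\lesssim$ hide absolute constants, and a tilde also hides polylogarithmic factors. $\mathbb E_t$ conditions on all earlier rounds and on the current loss.

## 2 Warm Up: Dimension-Free Safe Learning

Let $\mathcal X\subset\mathbb R^d$ be a known compact convex set of diameter at most $1$. Let $g_1,\dots,g_m$ be unknown convex functions on it, and call $x$ *feasible* if $g_i(x)\le0$ for all $i$.

There are $T\ge2$ rounds. In round $t$, the adversary picks a convex $1$-Lipschitz loss $f_t$, which may depend on all earlier rounds. The learner simultaneously picks $y_t\in\mathcal X$. It then sees $f_t$ and the following feedback.

**Assumption 1 (Noisy oracle).** Playing $y$ returns a fresh sample $(Y_i,V_i)_{i\le m}$ from a distribution determined by $y$. It satisfies $|Y_i|\le1$, $\|V_i\|\le1$, $\mathbb EY_i=g_i(y)$, and $\mathbb EV_i=:\nabla g_i(y)\in\partial g_i(y)$.

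In particular, each $g_i$ is $1$-Lipschitz. The constraints cannot simply be merged into $\max_ig_i$, because the maximizing index is not observed.

**Assumption 2 (Safe point).** We have $0\in\mathcal X$ and $g_i(0)\le-\xi$ for all $i$, with $\xi\in(0,1]$ known.

An algorithm is **$\delta$-safe** if, on every instance, all its points are feasible with probability at least $1-\delta$. With $x^\star$ the best feasible point in hindsight,
$$\mathrm{Regret}(T)=\sum_{t\le T}\big(f_t(y_t)-f_t(x^\star)\big).$$
Throughout, $L=\lceil10\ln(2mT/(\xi\delta))\rceil$.

### 2.1 Technical Challenge: Certifying a Moving Point

Estimating $g_i$ to accuracy $\epsilon$ at one point takes $\epsilon^{-2}$ samples, and an online learner cannot stand still that long. Differences are cheaper. If $y$ is uniform on the segment $[x',x]$, then
$$\mathbb E\langle V_i,x-x'\rangle=g_i(x)-g_i(x'),\tag{1}$$
and the noise is only of order $\|x-x'\|$.

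Summing such differences along the learner's path accumulates error. Comparing directly with old points avoids this, but revisiting old points costs regret. We therefore need a learner whose regret bound has a **negative term** that grows with its distance from its past, at every time scale.

### 2.2 Algorithm and Analysis

The subroutine CHAIN is stated in the generality needed in Section 3. The lemmas of this section are proved in Appendix C. The inputs are:

- a closed convex set $\mathcal W\ni0$;
- a map $\phi(w)=\mu+\Lambda w$ with operator norm $\|\Lambda\|\le1$ and $\phi(\mathcal W)\subset\mathcal X$;
- an integer $1\le K\le\lceil\log_2T\rceil$, and numbers $a\ge3/\xi$, $\eta>0$ and $0<p\le1/(4K+2)$.

Set $\bar s=1/(a\xi)$, $\nu=8a^2\eta$ and $\lambda=c_0\xi^2p/(a^2\eta)$, where $c_0$ is a small absolute constant.

**Definition 1 (Anchors).** Let $\mathcal Z=\mathcal W\times[0,\bar s]$ and $\pi(w,s)=\phi(w)/(1+as)$. For $0\le k\le K$, anchor $k$ is a point $b_k^t=(w_k^t,s_k^t)\in\mathcal Z$, with $b_k^0=b_k^1=(0,\bar s)$. Write
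$$x_k^t=\pi(b_k^t),\qquad r_k^t=as_k^t,\qquad \tau_k^t=\min\Big\{2^{k+2},\,4+\frac t{2K^2}\Big\},\qquad\alpha_k^t=1/\tau_k^t .$$
The *fluxes* are $J_k^t=\alpha_k^t(b_k^t-b_{k+1}^t)$ for $k<K$, and $J_K^t=0$.

Increasing $s$ shrinks a point toward the safe point. In round $t$ there are $2K+1$ segments to probe: the *moves* $[x_k^{t-1},x_k^t]$ for $k\le K$, and the *links* $[x_{k+1}^t,x_k^t]$ for $k<K$.

**Algorithm 1 (CHAIN).** In round $t$:

1. Let $i_t\in\arg\max_i\hat g_i^{t-1}$. Set the *alarm* $A_t=\mathbf 1\{\hat g_{i_t}^{t-1}+\beta^{t-1}+2\nu>0\}$.
2. With probability $1/2$, play $x_0^t$ and call the round *main*. With probability $p$ for each segment, *probe* it by playing a uniform point on it. Otherwise play $x_0^t$.
3. Compute $\hat g_i^t$ and $\beta^t$ by Definition 2.
4. Receive a vector $u_t$ with $\|u_t\|\le5/\xi$ from the caller. With $h_t=(u_t,\,a(1-2A_t))$, set
$$b_0^{t+1}=\Pi_{\mathcal Z}(b_0^t-J_0^t-\eta h_t),\qquad b_k^{t+1}=b_k^t+J_{k-1}^t-J_k^t\quad(k\ge1).$$

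**Definition 2 (Estimates and widths).** Fix $i$. Let
$$M_k^t=p^{-1}\langle V_i,x_k^t-x_k^{t-1}\rangle\ \ (k\le K),\qquad N_k^t=p^{-1}\langle V_i,x_k^t-x_{k+1}^t\rangle\ \ (k<K)$$
if the corresponding segment was probed, and $0$ otherwise. Put $M_{K+1}^t=0$ and $N_K^t=2Y_i\mathbf 1\{\text{main}\}-\sum_{k<K}D_k^t$. Starting from $D_k^0=0$, let
$$D_k^t=(1-\alpha_k^t)(D_k^{t-1}+M_k^t-M_{k+1}^t)+\alpha_k^tN_k^t,\qquad \hat g_i^t=\sum_{k\le K}D_k^t .$$
For the width, let
$$v_k^t=p^{-1}\big(\|x_k^t-x_k^{t-1}\|^2+\|x_{k+1}^t-x_{k+1}^{t-1}\|^2+(\alpha_k^t)^2\|x_k^t-x_{k+1}^t\|^2\big),$$
keeping only the first term when $k=K$. Starting from $W_k^0=\bar B^0=0$, let
$$W_k^t=(1-\alpha_k^t)W_k^{t-1}+v_k^t,\qquad B^t=\sum_{k\le K}(L/\lambda+\lambda W_k^t),$$
$$\bar B^t=(1-\alpha_K^t)\bar B^{t-1}+\alpha_K^tB^t,\qquad \beta^t=B^t+\bar B^t+7\sqrt{L\alpha_K^t}.$$

We also use the linearization of the alarmed constraint and its unbiased estimate:
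$$\ell_t(x)=A_t\big[g_{i_t}(x_0^t)+\langle\nabla g_{i_t}(x_0^t),x-x_0^t\rangle\big],$$
$$\hat\ell_t(x)=2A_t\mathbf 1\{\text{main}\}\big[Y_{i_t}+\langle V_{i_t},x-x_0^t\rangle\big].$$
By convexity, $\ell_t\le0$ on the feasible set.

#### 2.2.1 Zero Violation and the Cost of Alarms

Define the *energy* $Q_t=\sum_{k<K}\tau_k^t\|J_k^t\|^2$ and $\mathcal Q_n=\sum_{t\le n}Q_t$. Split $\mathcal Q_n=\mathcal Q_n^w+\mathcal Q_n^s$ according to the two components. The energy is the negative term we need.

**Lemma 1 (Chain dynamics).** Always $\|J_k^t\|\le2a\eta$ and $\|x_k^{t+1}-x_k^t\|\le\nu$. For every $n$ and $w\in\mathcal W$,
$$\sum_{t\le n}\langle u_t,w_0^t-w\rangle\le\frac{(K+1)\|w\|^2-\sum_k\|w_k^{n+1}-w\|^2-\mathcal Q_n^w}{2\eta}+6a^2\eta n,\tag{2}$$
$$\sum_{t\le n}(1-2A_t)r_0^t\le\frac{(K+1)\bar s^2-\sum_k(s_k^{n+1})^2-\mathcal Q_n^s}{2\eta}+6a^2\eta n.\tag{3}$$

The remaining lemmas of Sections 2 and 3 hold on a *good event* of probability at least $1-\delta$, defined in Appendix B.

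**Lemma 2 (Confidence bounds).** For all $i$ and $t$, $|\hat g_i^t-g_i(x_0^t)|\le\beta^t$. With $\omega=14\sqrt L$, every interval $I$ of rounds satisfies
$$\sup_{x\in\mathcal X}\Big|\sum_{t\in I}(\hat\ell_t-\ell_t)(x)\Big|\le\omega\sqrt{|I|}.$$

**Lemma 3 (Zero violation).** Every point played by CHAIN is feasible.

Alarms raised by uncertainty alone are paid for by a small part of the energy, plus the overhead
$$\Psi(n)=\frac{L^2a^2\eta n}{\xi^4p}+\frac{L^{3/2}}{\xi^2}\big(\sqrt n+n2^{-K/2}\big).$$

**Lemma 4 (Cost of alarms).** Let $e_t=\frac2\xi(2\beta^{t-1}+3\nu)$. Then
$$\ell_t(\phi(w_0^t))\ge\xi A_tr_0^t-e_t,\qquad \frac1\xi\sum_{t\le n}e_t\le\frac{\mathcal Q_n}{1000\eta}+O(\Psi(n)).$$

#### 2.2.2 Regret Analysis

Run CHAIN once, with $\mathcal W=\mathcal X$, $\phi$ the identity, and
$$K=\lceil\tfrac34\log_2T\rceil,\quad a=\frac3\xi,\quad p=\frac{T^{-1/4}}{4K+2},\quad\eta=\frac{\xi^3}{LT^{5/8}},\quad u_t=c_t+\frac2\xi\nabla\hat\ell_t.\tag{4}$$
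Here $c_t\in\partial f_t(y_t)$ has norm at most $1$, so $\|u_t\|\le5/\xi$.

Since $\|x_0^t-w_0^t\|\le r_0^t$, the regret in round $t$ is at most $\langle c_t,w_0^t-x^\star\rangle+r_0^t+\|y_t-x_0^t\|$. By Lemma 4 and $\ell_t(x^\star)\le0$, this is at most
$$\underbrace{\langle u_t,w_0^t-x^\star\rangle+(1-2A_t)r_0^t}_{①}+\underbrace{\tfrac2\xi\big[e_t+(\ell_t-\hat\ell_t)(w_0^t)+(\hat\ell_t-\ell_t)(x^\star)\big]}_{②}+\underbrace{\|y_t-x_0^t\|}_{③}.$$

By Lemma 1, ① sums to at most $L/\eta-\mathcal Q_T/(2\eta)+12a^2\eta T$. By Lemmas 2 and 4 and Azuma's inequality, ② sums to at most $\mathcal Q_T/(500\eta)+O(\Psi(T))$.

For ③, Cauchy–Schwarz gives $\sum_k\|b_k^t-b_{k+1}^t\|\le\sqrt{2^{K+2}Q_t}$. The map $\pi$ is $2a$-Lipschitz, and a probe occurs with probability $T^{-1/4}/2$. Hence
$$\mathbb E_t\|y_t-x_0^t\|\le O\big(aT^{1/8}\sqrt{Q_t}\big)+\nu\le\frac{Q_t}{4\eta}+O(a^2\eta T^{1/4}).$$
Azuma's inequality adds $O(\sqrt{LT})$ to the sum. The total coefficient of $\mathcal Q_T$ is negative, so
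$$\mathrm{Regret}(T)\lesssim L/\eta+\Psi(T)+a^2\eta T^{5/4}.$$
Substituting (4) proves the following.

**Theorem 1.** *With probability at least $1-\delta$, CHAIN with the parameters (4) plays only feasible points and has*
$$\mathrm{Regret}(T)\lesssim\xi^{-3}L^2\,T^{5/8}.$$

## 3 Safe Learning with $\sqrt{dT}$ Regret

Assume $d<T$, since otherwise playing $0$ suffices. By restricting to its span, assume $\mathcal X$ is full-dimensional.

### 3.1 Technical Challenge: Paying for Frequent Probes

Square-root regret needs probes in an almost constant fraction of rounds. The Lipschitz bound on ③ is then too large.

If the losses were linear and no constraint interfered, the energy could still pay for these probes. We run CHAIN in a small ellipsoid where this is nearly true. Whenever it fails, **a constant fraction of the comparators' weight can be removed**. This gain pays for a restart.

### 3.2 Algorithm and Analysis

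The lemmas of this section are proved in Appendix D. Choose a small absolute constant $\kappa_1$, and then a small absolute constant $\kappa_2$. Set
$$K=\Big\lceil\log_2\frac Td\Big\rceil,\quad\theta=\frac1{48L},\quad a=\frac{10\sqrt L}{\xi\theta},\quad p=\frac{\kappa_1}{L^4},\quad\eta=\frac{\kappa_2\xi^3}{L^62^{K/2}},\quad\sigma=\frac\eta{10^5L}.$$
We measure costs in the unit $G=\theta^2/\eta$.

**Algorithm 2.** Start with $\mathcal C=\mathcal X$ and repeat the following phase. Rounds are numbered from $1$ within each phase.

1. Let $P$ have density proportional to $\mathbf 1_{\mathcal C}\exp(-\sigma F)$, where $F$ is the sum of all past losses. Let $\mu$ and $\Sigma$ be its mean and covariance. Take $\Lambda=\Sigma^{1/2}/10$, let $\mathcal W$ be the unit ball, and put $E=\phi(\mathcal W)$.
2. Start a new CHAIN, driven by $u_t=\Lambda c_t$ with $c_t\in\partial f_t(\mu)$.
3. Write the played point as $(1-U)\pi(b)+U\pi(b')$, where $U$ is the uniform draw and $b,b'$ are the anchors defining the probed segment. Outside probes, take $b=b'=b_0^t$. Put $(\hat w_t,\hat s_t)=(1-U)b+Ub'$ and
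$$\Gamma_t(x)=f_t(x)-f_t(\mu)-\langle c_t,x-\mu\rangle,\qquad\chi_t=\Gamma_t(\phi(\hat w_t))/\theta.$$
4. End the phase after the first round $n$ in which one of the following holds.
   - **(S1) Movement:** $\mathcal P_n:=\mathcal Q_n+\sum_k\|b_k^{n+1}\|^2\ge\theta^2$.
   - **(S2) Curvature:** $\chi:=\sum_{t\le n}\chi_t\ge1/\sigma$.
   - **(S3) Cut:** some dyadic interval $I=\{j2^k+1,\dots,(j+1)2^k\}$ ending at $n$ has $\max_E\sum_{t\in I}\hat\ell_t>\omega\sqrt{|I|}$. In this case, intersect $\mathcal C$ with $\{x:\sum_{t\in I}\hat\ell_t(x)\le\omega\sqrt{|I|}\}$.
   - **(S4) Time:** $n=2^K$, or the game ends.

The distribution $P$ is log-concave. By Lemma 10, **every halfspace meeting $E$ has $P$-mass at least $1/4$**. In particular $E\subset\mathcal X$, so CHAIN's inputs are valid and Lemma 3 gives zero violation.

By Lemma 2, $\mathcal C$ always contains the feasible set. If it ever has zero volume, which can happen only off the good event, the learner plays $0$ from then on.

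#### 3.2.1 The Cost of One Phase

Fix a phase of length $n$. Condition (S1) failed before round $n$, and $Q_n\le\sum_k\|b_k^n\|^2$. Therefore
$$\sum_k\|b_k^t\|^2\le\theta^2\quad(t\le n),\qquad\mathcal Q_n\le\theta^2.\tag{5}$$
In particular, the projection never acts on the $w$-component.

The first lemma shows that the alarmed constraints are nearly satisfied until a cut is found. The second bounds the cost of probing.

**Lemma 5.** $\displaystyle\sum_{t\le n}\ell_t(\phi(w_0^t))\le2\sum_{t\le n}e_t+O(L^{3/2}2^{K/2})$.

**Lemma 6.** $\displaystyle\sum_{t\le n}\mathbb E_t\big[\langle u_t,\hat w_t\rangle+a\hat s_t\big]\le\sum_{t\le n}\big(\langle u_t,w_0^t\rangle+2r_0^t\big)+O\big(pL^4G+\Psi(2^K)\big)$.

Together with Lemmas 1 and 4, they compare the learner with the center $\mu$.

**Lemma 7 (Phase cost).** $\displaystyle\sum_{t\le n}\big(f_t(y_t)-f_t(\mu)\big)\le\frac G{10}-\frac{\mathcal P_n}{2\eta}+\theta\chi$.

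#### 3.2.2 Regret Analysis

Between phases, define the potential
$$\Phi=\frac1\sigma\ln\Big(\frac1{\mathrm{vol}\,\mathcal X}\int_{\mathcal C}\exp\Big(\sigma\sum_{\text{past }t}\big(f_t(y_t)-f_t(x)\big)\Big)dx\Big).$$

**Lemma 8.** Every phase increases $\Phi$ by at most $G$. A phase satisfying (S1), (S2) or (S3) does not increase it.

Initially $\Phi=0$, and at most $d+1$ phases satisfy (S4). So $\Phi\le(d+1)G$ at the end.

The set $\xi\mathcal X$ is feasible by Lipschitz continuity. Hence so is $(1-\frac1T)x^\star+\frac\xi T\mathcal X$. This set has relative volume $(\xi/T)^d$, and its points have total loss within $1$ of that of $x^\star$. Thus
$$\mathrm{Regret}(T)\le1+(d+1)G+\frac d\sigma\ln\frac T\xi\lesssim\frac{dL^2}\eta.$$
Since $2^K\le2T/d$, we obtain the following.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 plays only feasible points and has*
$$\mathrm{Regret}(T)\lesssim\xi^{-3}L^8\sqrt{dT}.$$

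## 4 A Matching Lower Bound

The adversary uses $N$ blocks. In each block it pulls the learner a distance $\rho\asymp N^{-1/2}$ in a new hidden direction. Along the way, one constraint may have risen by $\epsilon\asymp\sqrt{N/T}$, which is too little to detect from one block's values.

A safe learner has two options. It can keep a margin of order $\epsilon$, at total cost $\sqrt{NT}$. Or it can sample subgradients about $\rho^2/\epsilon^2$ times per block on the way. With a separate constraint for each block, each such sample costs about $\rho$, for a total of $T/N^{3/2}$. The two costs meet at $N=T^{1/4}$. Appendix E gives the full proof.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\xi=1/16$, and let $N$ be an integer with*
$$1\le N\le\min\Big\{\frac d{C\ln T},\ T^{1/4},\ m^{1/3}T^{1/6}\Big\}.$$
*There is a domain $\mathcal X\subset\mathbb R^d$ on which every $\frac1{10}$-safe algorithm has $\mathrm{Regret}(T)\ge c\sqrt{NT}$ with probability at least $1/2$, on some instance with oblivious linear losses.*

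When $d<C\ln T$, the classical $\Omega(\sqrt T)$ bound from random-sign losses is already $\tilde\Omega(\sqrt{dT})$. The three theorems therefore give:

**Corollary 1 (Minimax regret).** *Fix $\xi=1/16$ and $\delta=1/10$, and suppose $m\ge\min\{d,T^{1/4}\}^3/\sqrt T$. The best worst-case regret that a $\delta$-safe algorithm can guarantee with probability $1-\delta$ is*
$$\tilde\Theta\big(\min\{\sqrt{dT},\,T^{5/8}\}\big).$$

The condition holds whenever $m\ge\min\{d,T^{1/4}\}$, and for every $m$ when $d\le T^{1/6}$.

**Remark 1 (The price of noise).** With exact feedback the regret is $O(\sqrt T)$ [4]. In the range of Corollary 1, noise therefore costs a factor $\min\{\sqrt d,T^{1/8}\}$, up to logarithms.

**Remark 2 (Computational cost).** The algorithm of Theorem 1 uses one loss subgradient, one projection onto $\mathcal X$, and $O(md+(m+d)\log T)$ operations per round. Algorithm 2 also needs the mean and covariance of a log-concave density once per phase. We do not analyze its running time.

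## 5 Conclusion

We determined the minimax regret of safe OCO with many noisy convex constraints in every dimension, up to logarithmic factors. Both upper bounds rest on anchors that certify the current point and whose energy pays for the certification.

**Limitations and future work.** Our bounds do not match when $m<\min\{d,T^{1/4}\}^3/\sqrt T$. We have not optimized the powers of $\xi^{-1}$ and $L$. We also use noisy subgradients, whereas the results for linear constraints [1, 2] need only values.

## A Related Work

**Related safety types.** The closest results are [2, 4]. Work on long-term constraints handles noisy convex constraints but permits violations in individual rounds [8, 9].

**Related algorithms.** Several of our ingredients come from earlier work.

- Falling back on a safe decision when a pessimistic estimate fails, and charging the loss to confidence widths divided by $\xi$, is a technique used in safe RL [10].
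- Radial shrinking appears in [2, 11], and switching to a constraint subgradient goes back to [12].
- Identity (1) is used in [13]. The recursion for each $D_k^t$ has the form of the estimator in [14].
- Symmetric coupling to an anchor appears in [15], and chains with geometric time scales appear in [16].
- Algorithm 2 combines continuous exponential weights [17] with centroid cuts [18].
- The lower bound places its gradient noise on the newest hidden direction, as in [19].

## B Useful Lemmas

**Lemma 9 (Concentration).** Each of the following holds with probability at least $1-2e^{-L}$.

1. For martingale differences $X_t$ in a Euclidean space with deterministic bounds $\|X_t\|\le z_t$, we have $\|\sum_tX_t\|\le\sqrt{2L\sum_tz_t^2}$.
2. For adapted scalars with $\lambda|U_t|\le1$, we have $|\sum_t(U_t-\mathbb E_tU_t)|\le L/\lambda+\lambda\sum_t\mathbb E_tU_t^2$.

*Proof.* Part 1 is [20, Theorem 3.5], and contains Azuma's inequality. For part 2, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_te^{\pm\lambda(U_t-\mathbb E_tU_t)}\le e^{\lambda^2\mathbb E_tU_t^2}$. Apply Markov's inequality to the resulting supermartingales. ∎

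The **good event** is that all our applications of Lemma 9 succeed, with increments set to zero after a run of CHAIN stops. There are at most $T$ runs and $5mT^2$ applications per run. So the event has probability at least $1-\delta$.

**Lemma 10 (Log-concave distributions).** Let $X$ be a one-dimensional marginal of a log-concave distribution, with mean $0$ and variance $1$. Then $\Pr(X>1/10)\ge1/4$, and $\mathbb Ee^{sX}\le e^{6s^2}$ for $|s|\le1/2$.

*Proof.* The marginal is log-concave. By [21, Lemmas 5.4, 5.5 and 5.7], $\Pr(X\ge0)\ge1/e$, the density is at most $1$, and $\Pr(|X|>t)\le e^{1-t}$. The first claim follows from $1/e-1/10>1/4$. The tail bound gives $\mathbb E|X|^j\le e\,j!$, so $\mathbb Ee^{sX}\le1+2es^2$. ∎

## C Regret Analysis (Dimension-Free Case)

We use $K+1\le L$, together with
$$\tau_0^t=4,\qquad\tau_k^t\le\tau_{k+1}^t\le2\tau_k^t,\qquad0\le\tau_k^t-\tau_k^{t-1}\le\frac1{2K^2}.\tag{6}$$
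Also $\|\pi(w,s)-\pi(w',s')\|\le\|w-w'\|+a|s-s'|$, so $\pi$ is $2a$-Lipschitz.

**Proof of Lemma 1.** Put $\bar b=b_0^t-J_0^t$ and $J_{-1}^t=b_0^{t+1}-\bar b$. Then $b_k^{t+1}=b_k^t+J_{k-1}^t-J_k^t$ for all $k$.

Since $\alpha_k^t\le1/4$, the points $\bar b$ and $b_k^{t+1}$ for $k\ge1$ are convex combinations of the current anchors. So they lie in $\mathcal Z$, and $\|J_{-1}^t\|\le\eta\|h_t\|\le2a\eta$. For $0\le k<K$,
$$J_k^{t+1}=\frac{\alpha_k^{t+1}}{\alpha_k^t}\big[(1-2\alpha_k^t)J_k^t+\alpha_k^tJ_{k-1}^t+\alpha_k^tJ_{k+1}^t\big].$$
Induction gives $\|J_k^t\|\le2a\eta$. Each anchor therefore moves by at most $4a\eta$, and its image by at most $\nu$.

Now restrict all vectors to the $w$-component. Applying the fluxes $J_0^t,\dots,J_{K-1}^t$ changes $\sum_k\|w_k^t-w\|^2$ by at most
$$-2\sum_k\tau_k^t\|J_k^t\|^2+4\sum_k\|J_k^t\|^2\le-\sum_k\tau_k^t\|J_k^t\|^2.$$
Since $\mathcal Z$ is a product, the projected step changes it by at most
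$$-2\eta\langle u_t,w_0^t-J_0^t-w\rangle+\eta^2\|u_t\|^2\le-2\eta\langle u_t,w_0^t-w\rangle+12a^2\eta^2.$$
Summing over $t$ gives (2). The same argument in the $s$-component, with comparator $0$, gives (3). ∎

**Proof of Lemma 2.** Fix $i$. Let $\varepsilon_k^t$ be the error of $D_k^t$ as an estimate of $g_i(x_k^t)-g_i(x_{k+1}^t)$ for $k<K$, and of $g_i(x_K^t)$ for $k=K$. Then $\hat g_i^t-g_i(x_0^t)=\sum_k\varepsilon_k^t$.

Put $U_k^t=(1-\alpha_k^t)(M_k^t-M_{k+1}^t)+\alpha_k^tN_k^t\mathbf 1\{k<K\}$. By (1), for $k<K$,
$$\varepsilon_k^t=(1-\alpha_k^t)\varepsilon_k^{t-1}+U_k^t-\mathbb E_tU_k^t,\qquad\varepsilon_k^0=0.$$
For $k=K$ the same recursion holds with $|\varepsilon_K^0|\le1$ and the additional terms
$$\alpha_K^t\big(2Y_i\mathbf 1\{\text{main}\}-g_i(x_0^t)\big)-\alpha_K^t\sum_{k<K}\varepsilon_k^t.\tag{7}$$

At most one segment is probed per round. So $\mathbb E_t(U_k^t)^2\le v_k^t$ and $\lambda|U_k^t|\le\lambda\nu/p\le8c_0\le1$. Unrolling the recursion gives deterministic weights in $[0,1]$. By Lemma 9(2), the $U$-terms contribute at most $L/\lambda+\lambda W_k^t$ to $|\varepsilon_k^t|$. These contributions total $B^t$, and the last term of (7) then contributes at most $\bar B^t$.

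By (6), $1-\alpha_K^j\le\tau_K^{j-1}/\tau_K^j$. Hence the initial error contributes at most $4\alpha_K^t\le2\sqrt{\alpha_K^t}$. For the same reason, the value noises in (7) have weights at most $\alpha_K^t$. These weights sum to at most $1$, and the noises are bounded by $3$. By Lemma 9(1), they contribute at most $3\sqrt{2L\alpha_K^t}$. The total is at most $\beta^t$.

Finally, identify the affine function $\hat\ell_t-\ell_t$ with its value at $0$ and its gradient. These vectors are martingale differences of norm at most $7$. Evaluation at a point of $\mathcal X$ has norm at most $\sqrt2$, so Lemma 9(1) gives the second claim. ∎

**Proof of Lemma 3.** Let $\mathcal S=\{b\in\mathcal Z:\pi(b)\text{ is feasible}\}$. This set is convex because $\pi$ maps segments to segments. It contains every $(w,\bar s)$, because $\|\pi(w,\bar s)\|\le\xi$.

We show by induction that all anchors lie in $\mathcal S$. By convexity, $\bar b$ and $b_k^{t+1}$ for $k\ge1$ do. It remains to check $b_0^{t+1}$.

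If $A_t=0$, then for every $i$,
$$g_i(x_0^{t+1})\le g_i(x_0^{t-1})+2\nu\le\hat g_i^{t-1}+\beta^{t-1}+2\nu\le0.$$

If $A_t=1$, consider $\tilde g_i(w,s)=(1+as)g_i(\pi(w,s))$. It is $1$-Lipschitz in $w$. Convexity and $g_i(0)\le-\xi$ give $\tilde g_i(w,s')\le\tilde g_i(w,s)-\xi a(s'-s)$ for $s'\ge s$. The step from $\bar b$ either reaches $s=\bar s$ or raises $s$ by $\eta a$. In the latter case, $\tilde g_i$ changes by at most $5\eta/\xi-\xi a^2\eta\le0$.

Every played point lies on a segment between images of anchors, so it is feasible. ∎

**Proof of Lemma 4.** The first claim is trivial if $A_t=0$. Otherwise write $g=g_{i_t}$, $x=x_0^t$ and $r=r_0^t$. The alarm and Lemma 2 give $g(x)\ge-2\beta^{t-1}-3\nu$. We have $\phi(w_0^t)=(1+r)x$ and $\langle\nabla g(x),x\rangle\ge g(x)+\xi$. Using $1+r\le2/\xi$,
$$\ell_t(\phi(w_0^t))\ge(1+r)g(x)+\xi r\ge\xi r-e_t.$$

For the second claim, (6) gives $\tau_k^tW_k^t\le(\tau_k^{t-1}-\frac12)W_k^{t-1}+\tau_k^tv_k^t$. Hence $\sum_{t\le n}W_k^t\le2\sum_{t\le n}\tau_k^tv_k^t$. In the same way, $\sum_{t\le n}\bar B^t\le2\sum_{t\le n}B^t$.

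Writing each anchor's move as a difference of fluxes and using (6),
$$\sum_k\tau_k^tv_k^t\lesssim\frac{a^2}p\big(Q_{t-1}+Q_t+a^2\eta^2\big).$$
Also $\sum_{t\le n}\sqrt{\alpha_K^t}\lesssim K\sqrt n+n2^{-K/2}$. Therefore
$$\frac1\xi\sum_{t\le n}e_t\lesssim\frac1{\xi^2}\Big[\frac{L^2n}\lambda+\frac{\lambda a^2}p(\mathcal Q_n+a^2\eta^2n)+L^{3/2}(\sqrt n+n2^{-K/2})+\nu n\Big].$$
The coefficient of $\mathcal Q_n$ is $O(c_0/\eta)$. Fix $c_0$ so that it is at most $1/(1000\eta)$. The other terms are $O(\Psi(n))$. ∎

## D Regret Analysis (Dimension-Dependent Case)

Hidden constants in this appendix do not depend on $\kappa_1$ or $\kappa_2$.

**Proof of Lemma 5.** Let $\psi_t=\ell_t\circ\phi$. For a dyadic interval $I\subset[1,n-1]$ of length $2^k$, put
$$\psi_I=\sum_{t\in I}\psi_t,\qquad w_I=\frac1{|I|}\sum_{t\in I}w_k^t,\qquad C_I=\sum_{t\in I}\psi_t(w_0^t)-\psi_I(w_I),$$
and $Z_I=[C_I]_++\sum_{t\in I}e_t$. For a singleton, $Z_{\{t\}}=e_t$.

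No cut was found on $I$, so Lemma 2 gives $\psi_I\le2\omega\sqrt{|I|}$ on the unit ball. Lemma 4 gives $\psi_t(w_0^t)\ge-e_t$, and hence $\psi_I(w_I)\ge-Z_I$. Since $\|w_I\|\le\theta\le1/2$,
$$\|\nabla\psi_I\|\le4\omega\sqrt{|I|}+2Z_I.$$
For a dyadic $I'$ with halves $I$, we have $C_{I'}=\sum_I\big(C_I+\langle\nabla\psi_I,w_I-w_{I'}\rangle\big)$. Thus
$$Z_{I'}\le\sum_I\Big((1+4\theta)Z_I+4\omega\sqrt{|I|}\,\|w_I-w_{I'}\|\Big).\tag{8}$$

To bound the last term, let $|I|=2^k$. Then
$$\|w_I-w_{I'}\|\le2^{-k}\sum_{t\in I}\|w_k^t-w_{k+1}^t\|+\sum_{t\in I'}\|J_k^t-J_{k+1}^t\|.$$
The summands are at most $\sqrt{\tau_k^tQ_t}$ and $2\sqrt{Q_t/\tau_k^t}$, respectively.

- If $I'$ does not start at $1$, then $2^k/K^2\le\tau_k^t\le2^{k+2}$ on $I'$. So $\sqrt{|I|}\,\|w_I-w_{I'}\|\lesssim K\sum_{t\in I'}\sqrt{Q_t}$.
- If $I'$ starts at $1$, use $\|w_I-w_{I'}\|\le2\theta$.

By (5), $\sum_t\sqrt{Q_t}\le\theta2^{K/2}$. So the last terms of (8), summed over all intervals and levels, total $O(\omega K^2\theta2^{K/2})=O(L^{3/2}2^{K/2})$.

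Partition $[1,n-1]$ into dyadic intervals of distinct lengths. On each of them, $\sum_{t\in I}\psi_t(w_0^t)\le2\omega\sqrt{|I|}+Z_I$. Unroll (8) and use $(1+4\theta)^K\le2$. Round $n$ adds at most $2$. ∎

**Proof of Lemma 6.** *The $s$-component.* Let $R_k=\sum_{t\le n}r_k^t$ and $R^*=\max_kR_k$. Fix $k<K$ and let $z^t=\sum_{j>k}r_j^t$. Then $z^{t+1}-z^t=\alpha_k^t(r_k^t-r_{k+1}^t)$. Summation by parts and (6) give
$$R_{k+1}-R_k=\sum_{t\le n}\tau_k^t(z^t-z^{t+1})\le\frac{5K}\xi+\frac{KR^*}{2K^2}.$$
Summing over $k$ gives $R^*\le2R_0+10K^2/\xi$. A probe has probability at most $1/2$, so
$$\sum_t\mathbb E_t[a\hat s_t]\le R_0+\tfrac12(R^*+1/\xi)\le2R_0+6K^2/\xi.$$

*The $w$-component.* Let $\Delta_k^t=w_k^t-w_{k+1}^t$. Up to a vector of norm $O(a\eta)$, we have $\mathbb E_t\hat w_t-w_0^t=-\sum_{k<K}q_k\Delta_k^t$. The coefficients $q_k\in[0,(2K+1)p]$ do not depend on $t$.

Fix $k<K$, restrict fluxes to the $w$-component, and let $S^t=\sum_{j\le k}(w_j^t-w_{k+1}^t)$. The projection is inactive, so
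$$-\eta u_t=S^{t+1}-S^t+(k+2)J_k^t-(k+1)J_{k+1}^t.$$
Take the inner product with $\Delta_k^t$ and sum over $t$. The flux terms contribute $O(K\mathcal Q_n)$. Since $S^1=0$, the rest equals
$$\langle S^{n+1},\Delta_k^n\rangle-\sum_{t=2}^n\langle S^t,\Delta_k^t-\Delta_k^{t-1}\rangle.$$
The first term is $O(K\theta^2)$ by (5) and $\eta\le\theta$. For the second, $\|S^t\|\le K^2\sqrt{\tau_k^tQ_t}$ and
$$\|\Delta_k^t-\Delta_k^{t-1}\|=\|J_{k-1}^{t-1}-2J_k^{t-1}+J_{k+1}^{t-1}\|\lesssim\sqrt{(Q_{t-1}+\eta^2)/\tau_k^t}.$$
Using (5) and $\eta^2n\le\theta^2$, we get $|\sum_t\langle u_t,\Delta_k^t\rangle|\lesssim K^2G$. Weighting by $q_k$ and summing over $k$ gives $O(pL^4G)$. The leftover terms $a\eta n$ and $K^2/\xi$ are $O(\Psi(2^K))$. ∎

**Proof of Lemma 7.** Since $\|y_t-\phi(\hat w_t)\|\le a\hat s_t$,
$$f_t(y_t)-f_t(\mu)\le\langle u_t,\hat w_t\rangle+a\hat s_t+\theta\chi_t.$$
By Azuma's inequality, replacing the first two terms by their conditional means costs $O(\xi^{-1}\sqrt{L2^K})$ in total. We can then apply Lemma 6.

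Add (2), with $w=0$, to twice (3). Since $(K+1)\bar s^2\le\theta^2/100$,
$$\sum_t\big(\langle u_t,w_0^t\rangle+2r_0^t\big)\le-\frac{\mathcal P_n}{2\eta}+\frac G{100}+4\sum_tA_tr_0^t+18a^2\eta n.$$
By Lemmas 4 and 5 and (5),
$$4\sum_tA_tr_0^t\le\frac{12}\xi\sum_te_t+O(\Psi(2^K))\le\frac{12G}{1000}+O(\Psi(2^K)).$$

The remaining error is $O(pL^4G+\Psi(2^K))$. Our parameters give $pL^4=\kappa_1$ and $\Psi(2^K)\lesssim(\kappa_2^2/\kappa_1+\kappa_2)G$. Choosing $\kappa_1$ and then $\kappa_2$ small makes this error at most $G/20$. ∎

**Proof of Lemma 8.** Let $\mathcal C'$ be the set kept after the phase. Write $f_t(x)-f_t(\mu)=\langle c_t,x-\mu\rangle+\Gamma_t(x)$. By Cauchy–Schwarz, $\Phi$ increases by at most
$$\sum_t\big(f_t(y_t)-f_t(\mu)\big)+\underbrace{\frac1{2\sigma}\ln\mathbb E_Pe^{-2\sigma\langle\sum_tc_t,\,x-\mu\rangle}}_{④}+\underbrace{\frac1{2\sigma}\ln\mathbb E_P\big[\mathbf 1_{\mathcal C'}e^{-2\sigma\sum_t\Gamma_t(x)}\big]}_{⑤}.$$

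*Term ④.* The fluxes cancel in the sum of the anchors, so $\eta\sum_tu_t=-\sum_kw_k^{n+1}$. By (5), this has norm at most $\sqrt L\theta+\eta\le2\sqrt L\theta$. Thus $\langle\sum_tc_t,x-\mu\rangle$ has standard deviation at most $20\sqrt L\theta/\eta$ under $P$. Multiplied by $2\sigma$, this is below $1/2$. Lemma 10 gives
$$④\le4800\,\sigma L\theta^2/\eta^2\le G/20.$$

*Term ⑤.* The function $\Gamma_t$ is convex, takes values in $[0,2]$, and vanishes at $\mu$. So it is at least $\chi_t$ at the point $\phi(\hat w_t/\theta)\in E$. This gives $\chi_t\le2$, and hence $\sigma\chi\le2$ by (S2).

A subgradient at that point shows that $\Gamma_t\ge\chi_t$ on a set $H_t$ of $P$-mass at least $1/4$. The variable $\sum_t\chi_t\mathbf 1_{H_t}$ lies in $[0,\chi]$ and has mean at least $\chi/4$. By convexity of the exponential,
$$\mathbb E_Pe^{-2\sigma\sum_t\Gamma_t}\le1-\tfrac14(1-e^{-2\sigma\chi})\le1-\frac{\sigma\chi}{12}.$$
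Therefore $⑤+\theta\chi\le-\chi/48\le0$. Under (S2), this is at most $-1/(48\sigma)\le-G$.

Under (S3), the removed halfspace meets $E$, so $P(\mathcal C')\le3/4$. Then $⑤+\theta\chi\le-\frac1{8\sigma}+\frac1{24\sigma}\le-G$.

By Lemma 7, the increase of $\Phi$ is thus at most
$$\frac G5-\frac{\mathcal P_n}{2\eta}-G\,\mathbf 1\{\text{(S2) or (S3)}\}.$$
Under (S1), $\mathcal P_n/(2\eta)\ge G/2$. Both claims follow. ∎

## E Proof of the Lower Bound

Notation in this appendix is local. For a small absolute constant $\kappa$, set
$$\tau=\lfloor T/N\rfloor,\quad\epsilon=\frac\kappa{\sqrt\tau},\quad\rho=\frac1{4\sqrt N},\quad n=\Big\lceil\frac Nm\Big\rceil,\quad\gamma=\frac1{8n},\quad q=\lceil8\ln(100T^2)\rceil.$$
The assumptions on $N$ give $N^2n\le2\sqrt T$. For small $\kappa$, they also give $N\epsilon\le1/4$ and $\epsilon\le\rho$.

There are $N$ blocks of $\tau$ rounds, and leftover rounds have zero loss. Block $j$ is assigned to constraint $i(j)=\lceil j/n\rceil$. Unused constraints are identically $-1$, with exact feedback.

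**Domain.** A point is $x=(z,h,v_1,\dots,v_N)$, where

- $z\in[0,1/4]$;
- $h\in\mathbb R^{\lceil N/n\rceil}$ has norm at most $1/4$;
- each $v_j\in\mathbb R^q$ has norm at most $\rho$.

The diameter is $3/4$ and the dimension is $O(N\ln T)$. Pad with zero coordinates to reach $d$.

**Constraints.** Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. Put $s_j(x)=\langle\theta_j,v_j\rangle/\rho$ and $H_i(x)=z-\frac14+h_i$. Define
$$g_i(x)=\frac14\Big(H_i(x)+\epsilon\sum_{j:\,i(j)=i}[s_j(x)-b_j]_+\Big).$$
The *null* instance has $b_j=1-\gamma$ for all $j$. *Alternative $j$* changes only $b_j$, to $1/2$. In every instance, $g_i(0)=-1/16$ and $|g_i|\le1/4$ for the constraints in use.

**Oracle.** The $Y_i$ are independent signs with means $g_i(x)$. The vector $V_i$ is the subgradient in which $\theta_j$ has coefficient $\frac\epsilon{4\rho}\mathbf 1\{s_j>b_j\}$ when $i(j)=i$, with one modification. Let $j^*$ be the largest $j$ with $s_j>1/2$, if there is one. In $V_{i(j^*)}$, replace the coefficient of $\theta_{j^*}$ by an independent $\pm\frac12$ variable with the same mean. Then $\|V_i\|^2\le\frac18+(N\epsilon)^2+\frac14\le1$, so Assumption 1 holds.

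**Losses.** In block $j$ of every instance, the loss is $\frac12C_j$, where
$$C_j(x)=-H_{i(j)}(x)+\rho(1-s_j(x)).$$
Up to an additive constant, this loss is linear, and it is $1$-Lipschitz. We use three facts.

- **(a)** A point feasible for the null has $C_j\ge\rho(1-s_j)\ge0$.
- **(b)** A point feasible for alternative $j$ has $C_j\ge\epsilon(s_j-\frac12)+\epsilon(1-s_j)=\epsilon/2$.
- **(c)** The point with $z=1/4$, $h_i=-\epsilon/8$ and $v_j=\rho\theta_j$ is feasible for the null. It has $C_j=\epsilon/8$ for all $j$.

**Future directions stay hidden.** Define a *truncated* game, in which the oracle in block $j$ answers as if $s_{j'}=0$ for all $j'>j$. In that game, $\theta_{j'}$ is independent of all points played before block $j'$. By Hoeffding's inequality, any such point has $s_{j'}>1/2$ with probability at most $e^{-q/8}$.

The true and truncated games can be coupled to agree until this happens. So, under the null or any alternative, their laws over the $N$ blocks differ in total variation by at most $NTe^{-q/8}\le1/100$.

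**A block is rarely cheap.** Let $F_j$ be the event that all points of block $j$ are feasible for the null and their values of $C_j$ sum to less than $\tau\epsilon/2$. By (b), $F_j$ implies a violation of alternative $j$. Under that alternative, it therefore has probability at most $1/10$.

Call a round of block $j$ *informative* if $1/2<s_j\le1-\gamma$. By (a), on $F_j$ there are fewer than $D=\tau\epsilon/(2\rho\gamma)$ such rounds. Stop the truncated game at the end of block $j$ or after $\lceil D\rceil$ informative rounds, whichever comes first. The stopped transcript and the directions determine whether $F_j$ occurs.

Compare the stopped games under the null and under alternative $j$.

- They agree before block $j$.
- In block $j$, only one value has a different mean, by at most $\epsilon/8$. This contributes $O(\epsilon^2)$ per round to the KL divergence.
- The subgradient laws differ only in informative rounds. There $j^*=j$, and the means of the $\pm\frac12$ variable are $0$ and $\epsilon/(4\rho)\le1/4$. Each such round contributes $O(\epsilon^2/\rho^2)$.

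By the chain rule,
$$\mathrm{KL}\lesssim\tau\epsilon^2+(D+1)\frac{\epsilon^2}{\rho^2}\lesssim\kappa^2+\kappa^3\frac{N^2n}{\sqrt T}\lesssim\kappa^2.$$
For small $\kappa$, Pinsker's inequality bounds the total variation by $1/100$. Adding the two truncation errors gives $\Pr_{\text{null}}(F_j)\le0.13$.

**Conclusion.** Work under the null. By Markov's inequality, more than half of the events $F_j$ occur with probability at most $0.26$. A violation occurs with probability at most $0.1$. When neither happens, (a) and (c) give
$$\mathrm{Regret}(T)\ge\frac12\Big(\frac N2\cdot\frac{\tau\epsilon}2-\frac{N\tau\epsilon}8\Big)=\frac{N\tau\epsilon}{16}\ge\frac\kappa{23}\sqrt{NT}.$$
This has probability at least $0.64$ on average over the directions. It therefore has at least that probability for some fixed choice of them, which proves Theorem 3. ∎
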